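# Differentially Private Approximation of the John Ellipsoid in Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) algorithms whose output is within a factor $e^{\pm\gamma}$, in every direction, of the John ellipsoid (JE) of the input polytope with a few constraints deleted. Known private algorithms guarantee containment and volume, and these do not determine the shape of the ellipsoid.

For constraints of norm at most $R$ in $\mathbb R^d$, we show that $d^2\ln R/(\varepsilon\gamma^2)$ deletions are necessary and, up to logarithmic factors, sufficient. The upper bound holds under pure DP for all inputs, by an exponential-time algorithm, and it extends to non-symmetric polytopes. The lower bound holds under approximate DP. Its quadratic dependence on $d$ persists under the goodness assumption of Mahpud, Sheffet and Omer, under which containment and volume cost only $\tilde O(d^{3/2})$ constraints. In contrast, if constraints may be loosened instead of deleted, then for bounded $R$ a polynomial-time algorithm loosens only $\tilde O(d^{3/2}/(\varepsilon\gamma))$ of them.

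## 1 Introduction

Every convex body contains a unique ellipsoid of largest volume, its John ellipsoid. For a centrally symmetric body, the $\sqrt d$-dilation of this ellipsoid covers the body (John, 1948). In many uses the quantity of interest is the matrix of the ellipsoid itself. It is the information matrix of a D-optimal design, and after a few extreme points are deleted it is a classical estimator of scatter (Titterington, 1978).

Mahpud, Sheffet and Omer (2026), henceforth MSO, gave the first algorithm for the JE under standard differential privacy. One constraint can change the JE drastically, so they allow a $\kappa$-fraction of the constraints to be ignored. After a slight scaling, their ellipsoid lies in the trimmed polytope and has nearly the volume of the original JE, and its $\sqrt d$-dilation nearly covers the original polytope.

MSO also remark that the ellipsoid of their non-private algorithm is close to the JE in every direction. This does not follow from the three guarantees above. If the polytope is nearly a ball, all three survive shrinking one axis by a factor of about $\sqrt d$. We ask what the stronger guarantee costs under privacy:

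> How many constraints must a private algorithm delete so that its output is close, in every direction, to the John ellipsoid of the remaining ones?

Let $P=(x_1,\dots,x_n)$ have *range* $R\ge2$, meaning that $\|x_i\|\le R$ for all $i$. For $S\subseteq[n]$ let $K_S=\{x:|x_i^\top x|\le1\ \forall i\in S\}$. Let $E_S$ be the JE of $K_S\cap B$, where $B$ is the unit ball. The ball is a public bound that keeps trimmed polytopes bounded.

**Definition 1.1.** An ellipsoid $E$ is *$\gamma$-close* to $E'$ if $e^{-\gamma}E'\subseteq E\subseteq e^{\gamma}E'$. A centered ellipsoid is *$(\gamma,k)$-faithful* to $P$ if it is $\gamma$-close to $E_S$ for some $S$ with $|S|\ge n-k$.

The set $S$ is not released, and the algorithm may choose it in any way. Faithfulness implies containment, volume and covering guarantees of the kind given by MSO.

**Our contribution.** *The first result* determines the number of deletions up to logarithmic factors. Formal statements appear in Theorems 3.1 and 4.1.

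**Theorem 1.2 (informal).** There is an $\varepsilon$-DP algorithm whose output, on every input of range $R$, is with high probability $(\gamma,k)$-faithful for
$$k=\frac{d^2\ln R}{\varepsilon\gamma^2}\cdot\operatorname{polylog}\Big(n,d,\frac1\gamma,\ln R\Big).$$
Every $(\varepsilon,n^{-3})$-DP algorithm needs $k=\Omega\big(\min\{n,\ d^2\ln R/(\varepsilon\gamma^2)\}\big)$.

So approximate DP has at most a polylogarithmic advantage over pure DP here. This differs from estimating a Gaussian covariance in every direction, where approximate DP lowers the cost of privacy to $\tilde\Theta(d^{3/2}/(\varepsilon\gamma))$ samples (Brown et al., 2023; Narayanan, 2023).

*The second result* is that the assumption of MSO does not remove the factor $d^2$. They call $P$ *$(\kappa,\tau)$-good* if, for every unit vector $v$, fewer than $\kappa n/2$ indices have $\langle x_i,v\rangle^2<2\tau/d$.

**Theorem 1.3 (informal).** Fix $\kappa\le1/2$, $R=2$, and small enough constants $\tau$ and $\gamma$. Suppose we want, on $(\kappa,\tau)$-good inputs, a private ellipsoid that is $\gamma$-close to the JE of some $K_S$ with $|S|\ge(1-\kappa)n$. The sample complexity of this task is $\tilde\Theta(d^2/\varepsilon)$.

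On the same inputs, MSO obtain their guarantees from $\tilde O(d^{3/2}/\varepsilon)$ constraints. No private algorithm can strengthen them to every direction at that sample size.

**Extensions.** Section 5 considers the variant in which a constraint may be *loosened*, that is, moved outward by any amount. This is strictly cheaper than deletion. For constant $R$ (and $\tau$) the bounds compare as follows.

| Guarantee | Constraints affected |
|---|---|
| Containment and volume, good inputs (MSO) | $\tilde O(d^{3/2}/(\varepsilon\gamma^{3/2}))$ |
| Every direction, constraints loosened (Theorem 5.1) | $\tilde O(d^{3/2}/(\varepsilon\gamma))$ |
| Every direction, constraints deleted (Theorems 3.1, 4.1) | $\tilde\Theta(d^{2}/(\varepsilon\gamma^{2}))$ |

The algorithm for the second row runs in polynomial time. The one for the third row does not, and our polynomial-time substitute deletes $\tilde O(d^4/(\varepsilon\gamma^5))$ constraints. We also extend the optimal upper bound to the inscribed ellipsoid of a non-symmetric polytope, including its center.

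**Related Work.** MSO build on the iteration of Cohen et al. (2019). To our knowledge, faithfulness has not been studied for the private JE.

Accuracy with respect to large subsets of the data has been studied for real-valued functions (Fang et al., 2022; Linder et al., 2025; Brown et al., 2026), and Afzali et al. (2026) treat high-dimensional black boxes. No method for general functions can promise an output near the value on a single large subset, as the function "first record of the subset" shows. Kohli and Laskowski (2023) and Ghazi et al. (2023) release vectors that are already stable under deletions. Our inputs need not be stable. Guarantees that also allow insertions, as in Asi and Duchi (2020), are vacuous here, because $d$ inserted constraints make $B/R$ the JE.

We borrow several ideas:

- Kothari et al. (2022) pass from a stable optimal value to a stable optimizer.
- Brown et al. (2026) compare a subsample with and without one record for monotone statistics.
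- Our count of violated constraints follows Clarkson (1995).
- Our score resembles the monotonizations of Linder et al. (2025), and our refinement over scales is a form of chaining (cf. Błasiok et al., 2019).
- Vectors of the form $(e_j,s_j)$, which hide $s_j$ in an off-diagonal block, appear in the pure-DP packing bound of d'Orsi et al. (2026). Our lower bound stacks many such vectors so that deleting one only uncovers the next. This is what makes it hold under approximate DP.

## 2 Preliminaries

**John ellipsoid and geometric formulation.** Write $E(\Sigma)=\{x:x^\top\Sigma x\le1\}$. A matrix $M$ is *feasible* for $S$ if $0\prec M\preceq I$ and $x_i^\top Mx_i\le1$ for all $i\in S$. This says that $E(M^{-1})\subseteq K_S\cap B$. Let $M_S$ be the unique feasible matrix of largest determinant, and put
$$\Sigma_S=M_S^{-1},\qquad F(S)=\ln\det\Sigma_S .$$
Then $E_S=E(\Sigma_S)$. The function $F$ is nondecreasing, and $0\le F\le2d\ln R$ because $I/R^2$ is always feasible. By concavity of $\ln\det$, a feasible $M$ equals $M_S$ if and only if
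$$\operatorname{tr}(M^{-1}M')\le d\quad\text{for every feasible }M'.\tag{1}$$

**Comparing ellipsoids.** Let $\ell_1\ge\dots\ge\ell_d$ be the logarithms of the eigenvalues of $\Sigma^{-1}\Sigma'$. The ellipsoids $E(\Sigma)$ and $E(\Sigma')$ are $\gamma$-close exactly when all $|\ell_i|\le2\gamma$. For $a\ge0$ define the *excess distortion*
$$\Phi_a(\Sigma,\Sigma')=\sum_i(|\ell_i|-a)_+ .$$
It is symmetric and invariant under a common congruence. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** $\Phi_{a+a'}(\Sigma,\Sigma'')\le\Phi_a(\Sigma,\Sigma')+\Phi_{a'}(\Sigma',\Sigma'')$.

**Lemma 2.2.** Let $\Sigma^{-1}$ be feasible for $T$, and let $\Delta=\ln\det\Sigma-F(T)$. The pair $(\Sigma,\Sigma_T)$ satisfies $\sum_i\min\{\ell_i^2,|\ell_i|\}\le3\Delta$, and $\Phi_a(\Sigma,\Sigma_T)\le3\Delta/a$ for $0<a\le1$.

**Differential privacy (DP).** Neighboring inputs differ in one constraint. We use composition and two other standard facts (Dwork and Roth, 2014).

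*Group privacy.* If two inputs differ in $h$ constraints, an event with probability $\pi$ on one of them has probability at most $e^{h\varepsilon}(\pi+h\delta)$ on the other.

*The exponential mechanism* (McSherry and Talwar, 2007). Given a score of sensitivity $1$ on a finite set $\mathcal C$, sampling with probability proportional to $e^{-\varepsilon\cdot\mathrm{score}/2}$ is $\varepsilon$-DP. With probability at least $1-\beta$, the sampled score exceeds the minimum by at most $(2/\varepsilon)\ln(|\mathcal C|/\beta)$.

## 3 A Differentially Private Algorithm for the JE of a Trimmed Polytope

**Theorem 3.1.** Let $\varepsilon,\gamma\in(0,1]$ and $\beta\in(0,1/2]$. Algorithm 1 is $\varepsilon$-DP. On every input of range $R$, with probability at least $1-\beta$, its output is $(\gamma,k)$-faithful for
$$k=O\left(\frac{d\,(d+\ln(J/\beta))\ln R}{\varepsilon\gamma^2}\cdot J^3\ln\frac n\beta\right),\qquad J=O\Big(\ln\frac{4d\ln R}{\gamma}\Big).$$

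**The algorithm.** We first draw a secret subsample, biased toward subsets whose JE is large. The bias makes it unlikely that a few sampled constraints account for much of the volume. We then refine a public estimate of the JE of the subsample, using fewer rank-one corrections in each round.

Fix a $\frac18$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le17^d$. For a step size $a$, a *step* replaces $\Sigma$ by $\Sigma^{1/2}\exp(\pm a\,uu^\top)\Sigma^{1/2}$ for some $u\in\mathcal N$.

> **Algorithm 1: Private Faithful John Ellipsoid**
>
> 1. Let $J$ be the least positive integer with $2^J/J\ge4d\ln R/\gamma$. Set
> $$a=\frac{\gamma}{2J},\quad \lambda=\frac{a^2}{24J(4d+\ln(2J/\beta))},\quad \theta=\frac{\lambda}{\ln(2n/\beta)},\quad q=\frac\varepsilon4 .$$
> 2. Draw $S\subseteq[n]$ with probability proportional to $w(S)=q^{|S|}e^{-F(S)/\theta}$.
> 3. Return Refine$(S)$.

> **Algorithm 2: Refine$(S)$**
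>
> 1. Set $\hat\Sigma_0=I$.
> 2. For $j=0,\dots,J-1$, let $\mathcal C_j$ be the set of matrices reachable from $\hat\Sigma_j$ in at most $m_j=2^{J-j+1}$ steps. Draw $\hat\Sigma_{j+1}\in\mathcal C_j$ with probability proportional to $\exp(-\mathrm{sc}_j(\,\cdot\,;S)/(2J))$, where
> $$\mathrm{sc}_j(\Sigma;S)=\min_{T\subseteq S}\ \max_{U\subseteq T}\Big[\,|S\setminus T|-|T\setminus U|+\frac a{3\lambda}\Phi_{(3j+2)a}(\Sigma,\Sigma_U)\Big].$$
> 3. Return $E(\hat\Sigma_J)$.

**Privacy.** Write the score as $\min_{T\subseteq S}[\,|S\setminus T|+g(T)]$. From the definition, $g(T\setminus\{i\})\le g(T)+1$. Adding $i$ to $S$ raises the score by at most $1$, since we may keep the same $T$. Removing $i$ from $S$ also raises it by at most $1$, since we may replace $T$ by $T\setminus\{i\}$. Hence each round is $1/J$-DP, and Refine is $1$-DP, with respect to adding or removing one element of $S$.

Now fix an index $i$ and an event, and let $\pi(S)$ be the probability of the event under Refine$(S)$. The sums
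$$N_0=\sum_{S\not\ni i}w(S)\pi(S),\qquad Z_0=\sum_{S\not\ni i}w(S)$$
do not depend on $x_i$. For $S\not\ni i$, monotonicity of $F$ gives $w(S\cup\{i\})\le q\,w(S)$. We also have $\pi(S\cup\{i\})\le e\,\pi(S)$. So for every value of $x_i$, the probability of the event under Algorithm 1 lies between $N_0/((1+q)Z_0)$ and $(1+eq)N_0/Z_0$. Since $(1+q)(1+eq)\le e^{\varepsilon}$, the algorithm is $\varepsilon$-DP.

**Utility analysis.** The main ingredient is that the subsample is stable under deletions of every size, while its JE violates few constraints. Let $V(S)=\{i:x_i^\top M_Sx_i>1\}$.

**Lemma 3.2.** With probability at least $1-\beta/2$, both of the following hold:

1. $F(S)-F(T)\le\lambda|S\setminus T|$ for every $T\subseteq S$.
2. $|V(S)|\le k:=\frac8\varepsilon\left(\frac{2d\ln R}{\theta}+2d^2\ln(n+1)+\ln\frac4\beta\right)$.

*Proof.* Fix a nonempty $U\subseteq[n]$. If $S\supseteq U$ and $F(S)-F(S\setminus U)>\lambda|U|$, then
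$$w(S)\le(qe^{-\lambda/\theta})^{|U|}\,w(S\setminus U).$$
The map $S\mapsto S\setminus U$ is injective on such sets, so their total probability is at most $(qe^{-\lambda/\theta})^{|U|}\le(\beta/(8n))^{|U|}$. Summing over $U$, item 1 fails with probability at most $e^{\beta/8}-1\le\beta/4$.

For item 2, consider for each $i\in S$ the convex set of matrices that are feasible for $\{i\}$ and have determinant larger than $\det M_S$. These sets have no common point. By Helly's theorem, some $d(d+1)/2+1\le2d^2$ of them (or fewer) have none. So $M_S=M_T$ for a set $T$ of size at most $2d^2$, and $V(S)$ takes at most $(n+1)^{2d^2}$ values.

If $V(S)=V$, then $S$ avoids $V$. The sets that avoid $V$ have total weight at most $(1+q)^{n-|V|}$, while all sets together have weight at least $e^{-2d\ln R/\theta}(1+q)^n$. Since $\ln(1+q)\ge\varepsilon/8$,
$$\Pr[|V(S)|>k]\le(n+1)^{2d^2}e^{2d\ln R/\theta}(1+q)^{-k}\le\beta/4.\qquad\square$$

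The second ingredient, proved in Appendix A, is that a small excess can be removed in few steps.

**Lemma 3.3.** If $\Phi_b(\hat\Sigma,\Sigma)\le\Lambda$, then some $\Sigma'$ reachable from $\hat\Sigma$ in at most $2\Lambda/a$ steps has $\Phi_{b+a}(\Sigma',\Sigma)=0$.

*Proof of Theorem 3.1.* Fix a sample $S$ satisfying Lemma 3.2. By Lemma 2.2,
$$\Phi_a(\Sigma_S,\Sigma_T)\le\frac{3\lambda}{a}|S\setminus T|\qquad\text{for all }T\subseteq S.\tag{2}$$
We show by induction that
$$\Phi_{3ja}(\hat\Sigma_j,\Sigma_S)\le a2^{J-j}.\tag{3}$$
For $j=0$, the left side is $F(S)\le2d\ln R\le a2^J$.

Assume (3) for $j$. Lemma 3.3 gives $\Sigma'\in\mathcal C_j$ with $\Phi_{(3j+1)a}(\Sigma',\Sigma_S)=0$. By (2) and Lemma 2.1, $\frac a{3\lambda}\Phi_{(3j+2)a}(\Sigma',\Sigma_U)\le|S\setminus U|$ for every $U\subseteq S$. Taking $T=S$ shows that $\mathrm{sc}_j(\Sigma';S)\le0$.

We have $|\mathcal C_j|\le(2\cdot17^d+1)^{m_j}\le e^{4dm_j}$. So, except with probability $\beta/(2J)$,
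$$\mathrm{sc}_j(\hat\Sigma_{j+1};S)\le2J\big(4dm_j+\ln(2J/\beta)\big)\le\frac{m_ja^2}{12\lambda}.$$
Let $T$ attain the minimum in this score, and take $U=T$ in the maximum. By Lemma 2.1 and (2),
$$\Phi_{3(j+1)a}(\hat\Sigma_{j+1},\Sigma_S)\le\Phi_{(3j+2)a}(\hat\Sigma_{j+1},\Sigma_T)+\frac{3\lambda}a|S\setminus T|\le\frac{3\lambda}a\cdot\frac{m_ja^2}{12\lambda}=a2^{J-j-1}.$$

For $j=J$, (3) gives $|\ell_i|\le(3J+1)a\le2\gamma$ for all $i$, so the output is $\gamma$-close to $E_S$. Finally, let $S'=[n]\setminus V(S)$. Then $S'\supseteq S$ and $M_S$ is feasible for $S'$, so $E_{S'}=E_S$. Also $|S'|\ge n-k$. Substituting $\theta$ into $k$ gives the stated bound. $\square$

For good inputs the ball plays no role. If $P$ is $(\kappa,\tau)$-good with $\kappa\le1/2$ and $|S|\ge(1-\kappa)n$, then $K_S\subseteq\sqrt{d/(2\tau)}\,B$. After rescaling, Theorem 3.1 applies with range $R\sqrt{d/(2\tau)}$, and it approximates the JE of $K_S$ itself once $\kappa n\ge k$. This is the upper bound in Theorem 1.3.

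## 4 A Matching Lower Bound

Throughout this section, $0<\varepsilon\le\frac12\ln n$ and $\delta\le n^{-3}$.

**Theorem 4.1.** For every $\gamma_0>0$ there are $c,R_0>0$ with the following property. Let $0<\gamma\le\gamma_0$, $R\ge R_0$ and $1/c\le d\le n\le e^{cd}$. Suppose an $(\varepsilon,\delta)$-DP algorithm is $(\gamma,k)$-faithful with probability at least $1/2$ on every input of range $R$. Then
$$k\ge c\min\left\{n,\ \frac{d^2\ln R}{\varepsilon\gamma^2}\right\}.$$

**Theorem 4.2.** For every $\kappa\in(0,1/2]$ there are $c,\gamma>0$ with the following property. Let $d/c\le n\le e^{cd}$. Suppose that, on every $(\kappa,\kappa^2/256)$-good input of range $2$, an $(\varepsilon,\delta)$-DP algorithm outputs with probability at least $1/2$ a centered ellipsoid $\gamma$-close to the JE of some $K_S$ with $|S|\ge(1-\kappa)n$. Then $n\ge cd^2/\varepsilon$.

MSO work with $\rho$-zCDP. For $\rho\le1$ this implies $(O(\sqrt{\rho\ln n}),n^{-3})$-DP, so both theorems apply to it. We prove Theorem 4.1 here and Theorem 4.2 in Appendix B.

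Both proofs split $\mathbb R^d=\mathbb R^p\times\mathbb R^b$ with $b=\Theta(\ln n)$, and place a random *tag* in the last $b$ coordinates of each constraint. From an output $E(\hat\Sigma)$ we form the $b\times p$ regression matrix $\hat A=\hat\Sigma_{21}\hat\Sigma_{11}^{-1}$. Faithfulness will force $\hat A$ to predict some tag, which privacy forbids.

**Lemma 4.3.** Consider a random input built from independent tags, where tag $s_i$ affects only $h_i\le\varepsilon^{-1}\ln n$ fixed positions, $h_i\ge1$, and $\sum_ih_i\le n$. Let the vectors $z_i\in\mathbb R^p$, and any other randomness in the input, be independent of the tags. Suppose that $\Pr[\angle(s_i,v)\le\varphi]\le n^{-3}$ for every fixed $v\ne0$. Then with probability at least $1-2/n$, no index $i$ has $\hat Az_i\neq0$ and $\angle(s_i,\hat Az_i)\le\varphi$.

*Proof.* Replace the $h_i$ affected constraints by zero. Then $\hat Az_i$ is independent of $s_i$, and the event for $i$ has probability at most $n^{-3}$. By group privacy, its probability on the true input is at most $n(n^{-3}+h_i\delta)\le2h_i/n^2$. Sum over $i$. $\square$

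**The instance.** Set
$$\omega=e^{2\gamma},\quad b=\lceil8\ln n\rceil,\quad p=d-b,\quad \eta=\frac{8\omega(\omega-1)}{\sqrt p},\quad \zeta=8\eta^2b,\quad r_t=16\omega^2e^{\zeta t}.$$
For small $c$ we have $p\ge d/2$ and $\zeta\le1/2$. Also $\zeta=O(\gamma^2b/d)$, with a constant depending only on $\gamma_0$.

For $j\in[p]$ and $0\le t<L$, draw $s_{j,t}$ uniformly from $\{\pm1\}^b$ and include $h$ copies of
$$x_{j,t}=(r_te_j,\ \eta s_{j,t}).$$
The remaining constraints are zero. We call $\{x_{j,t}\}_t$ *chain* $j$.

Let $L_{\max}=\lceil\zeta^{-1}\ln(R/(2r_0))\rceil$ and $h_{\max}=\lfloor\varepsilon^{-1}\ln n\rfloor$. For $L\le L_{\max}$ the input has range $R$. If $R_0\ge(2r_0)^2$, then $pL_{\max}h_{\max}=\Omega(d^2\ln R/(\varepsilon\gamma^2))$. Raising $L$ or $h$ by one at most doubles $pLh$. So we can choose $L\le L_{\max}$ and $h\le h_{\max}$ with
$$\tfrac12\min\{n,\ pL_{\max}h_{\max}\}\le pLh\le n.$$
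It suffices to rule out $k\le pLh/2$.

**Analysis.** Fix any $S$. A chain is *live* if one of its points survives in $S$. Its *leader* is the surviving point with the largest $r_t$, written $x_j=(\rho_je_j,\eta s_j)$. Let $X$ have the leaders as columns, and let $\Pi$ project onto the orthogonal complement of their span.

**Lemma 4.4.** $\Sigma_S=XX^\top+\Pi$.

*Proof.* Let $\Sigma=XX^\top+\Pi$ and $M=\Sigma^{-1}$. Let $D_0=\operatorname{diag}(\rho_j)$ and let $Y$ have columns $\eta s_j$, both indexed by the live chains. Then $X^\top X=D_0^2+Y^\top Y\succeq I$, so $M\preceq I$.

We have $MX=X(X^\top X)^{-1}$, so $x_j^\top Mx_j=1$ for each leader. The last $b$ rows of $MX$ form the matrix
$$Y(D_0^2+Y^\top Y)^{-1}=(I+YD_0^{-2}Y^\top)^{-1}YD_0^{-2},$$
whose columns have norm at most $\eta\sqrt b$.

Any other surviving point of chain $j$ has the form $x=\alpha x_j+(0,y)$ with $0<\alpha\le e^{-\zeta}$ and $\|y\|\le2\eta\sqrt b$. Therefore
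$$x^\top Mx\le\alpha^2+2\eta\sqrt b\,\|y\|+\|y\|^2\le e^{-2\zeta}+\zeta\le1,$$
and $M$ is feasible. For any feasible $M'$ we have $\operatorname{tr}(\Sigma M')=\sum_jx_j^\top M'x_j+\operatorname{tr}(\Pi M')\le d$. Now apply (1). $\square$

*Proof of Theorem 4.1.* Suppose the output is $\gamma$-close to $E_S$, where $|S|\ge n-pLh/2$. Then at least $p/2$ chains are live. With $\Sigma=\Sigma_S$, write
$$\hat\Sigma=\Sigma+\Sigma^{1/2}N\Sigma^{1/2},\qquad\|N\|\le\omega-1.$$

Let $A_0$ be the $b\times p$ matrix whose $j$th column is $\eta s_j/\rho_j$ for live $j$ and zero otherwise. Let $D$ be the $p\times p$ diagonal matrix with entry $\rho_j$ for live $j$ and $1$ otherwise. Put $U=(-A_0\ \ I_b)$ and $W=(I_p\ \ 0)^\top$.

Since $UX=0$, Lemma 4.4 gives $U\Sigma=U\Sigma^{1/2}=U$. Hence
$$(\hat A-A_0)\hat\Sigma_{11}=U\hat\Sigma W=-A_0+UN\Sigma^{1/2}W.$$
Lemma 4.4 also gives $\omega\hat\Sigma_{11}\succeq\Sigma_{11}\succeq D^2$. So both $D\hat\Sigma_{11}^{-1}D$ and $\Sigma^{1/2}W\hat\Sigma_{11}^{-1}D$ have operator norm at most $\omega$. Multiply the last display on the right by $\hat\Sigma_{11}^{-1}D$, and use $\|U\|_F\le\sqrt b+\eta\sqrt{bp}/r_0$:
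$$\|(\hat A-A_0)D\|_F\le\omega\|A_0D^{-1}\|_F+\omega(\omega-1)\|U\|_F\le\eta\sqrt{bp}\left(\frac\omega{r_0^2}+\frac18+\frac{\omega^2}{r_0}\right)\le\frac{\eta\sqrt{bp}}4 .$$

Thus some live $j$ has $\|\rho_j\hat Ae_j-\eta s_j\|^2\le\eta^2b/8$. For this $j$, the vector $\hat Ae_j$ is nonzero and within angle $\pi/6$ of the leader's tag.

By Hoeffding's inequality, a random tag is within $\pi/6$ of a fixed vector with probability at most $e^{-3b/8}\le n^{-3}$. Lemma 4.3 now bounds the probability of a faithful output by $2/n<1/2$. $\square$

## 5 Extensions to Loosened Constraints and Non-Symmetric Polytopes

Polarity preserves $\gamma$-closeness. All results above therefore hold for the minimum-volume centered ellipsoid enclosing $B$ and the undeleted points. The three further results in this section are proved in Appendix C.

The lower bound relies on every constraint being either kept or deleted. If constraints may instead be moved outward, many of them can touch the ellipsoid at once, and each can carry a small dual weight.

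**Theorem 5.1.** Let $\varepsilon,\gamma\in(0,1]$ and $\beta,\delta\in(0,1/2]$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm whose output, with probability at least $1-\beta$, is $\gamma$-close to the JE of $B\cap\{x:|x_i^\top x|\le t_i\ \forall i\}$. Here all $t_i\ge1$, and the number of indices with $t_i>1$ is at most
$$k=O\left(\frac{R^2d}{\varepsilon}\left(\frac{\sqrt{(d+\ln(1/\beta))\ln(1/\delta)}}{\gamma}+\ln\frac1\delta\right)\right).$$

Iterating this algorithm gives faithfulness in polynomial time, with more deletions than in Theorem 3.1.

**Corollary 5.2.** For $\gamma\le1/2$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that is $(\gamma,k)$-faithful with probability at least $1-\beta$ for $k=\tilde O(R^2d^4/(\varepsilon\gamma^5))$.

The lifting used by MSO handles uncentered enclosing ellipsoids. Algorithm 1 also handles uncentered inscribed ones.

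**Theorem 5.3.** Theorem 3.1 holds, up to constant factors, when the constraints are arbitrary halfspaces whose intersection with $B$ contains a ball of radius $1/R$. Dilations are taken about the center of $E_S$, and privacy holds for all inputs.

## 6 Conclusion

We determined, up to logarithmic factors, how many constraints must be deleted to privately approximate the John ellipsoid of the rest in every direction. The answer is quadratic in $d$ and in $1/\gamma$ under both pure and approximate DP, and it stays quadratic in $d$ on good inputs. Volume guarantees and loosened constraints are both cheaper by a factor of about $\sqrt d$.

Two gaps remain. We do not know whether the optimal number of deletions can be attained in polynomial time. We also do not know whether the factor $J^3\ln n$ in Theorem 3.1 can be removed.

**AI Disclosure Statement.** This paper, including its proofs, was produced by an AI system and has not been independently refereed.

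## A Proofs of the Geometric Lemmas

*Proof of Lemma 2.1.* The numbers $e^{\ell_i/2}$ for the pair $(\Sigma,\Sigma')$ are the singular values of $\Sigma^{-1/2}\Sigma'^{1/2}$. By Horn's inequality, the product of the $r$ largest singular values is submultiplicative. Hence $\sum_{i\le r}\ell_i$ satisfies the triangle inequality for every $r$. Since
$$\sum_i(\ell_i-a)_+=\max_{0\le r\le d}\ \sum_{i\le r}(\ell_i-a),$$
the claim holds for the positive parts. Reversing the order of the three matrices gives it for the negative parts. Add the two inequalities. $\square$

*Proof of Lemma 2.2.* By (1), $\sum_ie^{\ell_i}=\operatorname{tr}(\Sigma^{-1}\Sigma_T)\le d$. Also $\sum_i\ell_i=-\Delta$. Thus $\sum_i(e^{\ell_i}-1-\ell_i)\le\Delta$.

We have $e^\ell-1-\ell\ge\frac13\min\{\ell^2,|\ell|\}$, by Taylor expansion for $\ell\ge-1$ and by convexity for $\ell<-1$. This gives the first claim. The second follows from $(|\ell|-a)_+\le\min\{\ell^2,|\ell|\}/a$. $\square$

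*Proof of Lemma 3.3.* It suffices to show that if some $|\ell_i|>b+a$, then one step lowers $\Phi_b$ by at least $a/2$. By congruence, assume that the current matrix is $I$. Let $v$ be a unit eigenvector of $\Sigma$ for this $\ell_i$, and let $\sigma$ be the sign of $\ell_i$. The matrix $Y=\exp(\sigma a\,vv^\top)$ satisfies $\Phi_b(Y,\Sigma)=\Phi_b(I,\Sigma)-a$.

Choose $u\in\mathcal N$ with $\|u-v\|\le1/8$, and let $X=\exp(\sigma a\,uu^\top)$. The difference $Y-X=(e^{\sigma a}-1)(vv^\top-uu^\top)$ has rank at most two, and $\det X=\det Y$. So the only possibly nonzero logarithmic eigenvalues of $X^{-1}Y$ are $\pm\ell$, where
$$\ell\le\|X^{-1}\|\,\|Y-X\|\le(e^a-1)/8\le a/4 .$$
Thus $\Phi_0(X,Y)\le a/2$. Lemma 2.1 gives $\Phi_b(X,\Sigma)\le\Phi_b(I,\Sigma)-a/2$. $\square$

## B Proof of the Lower Bound for Good Inputs

We prove Theorem 4.2. We choose a large integer $C$ depending on $\kappa$, then a large $C'$, and then a small $c$. Suppose that $n<cd^2/\varepsilon$.

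### B.1 The Instance

Set
$$m=Cd,\quad\xi=(60C)^{-2},\quad\gamma=\frac\xi8,\quad b=\lceil C'\ln n\rceil,\quad p=d-b,\quad\zeta=\frac b{\xi d}.$$
For small $c$, the dimension $d$ is large and $\zeta\le1/2$. Let $L=\min\{\lceil1/(2\zeta)\rceil,\lfloor n/m\rfloor\}$, so that $1\le L\le d$. For $0\le t<L$ let $r_t^2=(1-\zeta)^t$, which lies in $[\frac12,1]$.

Draw independent standard Gaussian vectors $z_j\in\mathbb R^p$ and $s_{j,t}\in\mathbb R^b$ for $j\in[m]$, and put
$$x_{j,t}=r_t(z_j,s_{j,t})/\sqrt d .$$
Divide the $n$ positions as evenly as possible among these $mL$ points. Each multiplicity is at most $\max\{2,\,4n\zeta/m\}\le\varepsilon^{-1}\ln n$.

Let $Z$ be the matrix with rows $z_j^\top$. For $H\subseteq[m]$, let $\Pi_H$ project onto $\{z_j:j\in H\}^\perp$. With probability at least $0.9$, the following three events hold.

**(a)** We have $d/2\le\|z_j\|^2\le2d$ and $\|s_{j,t}\|^2\le2b$ for all $j,t$, and $\|Z\|\le3\sqrt m$. These are standard Gaussian tail bounds.

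**(b)** For every $t$ and every unit $v$, fewer than $\kappa m/4$ indices $j$ have $|\langle(z_j,s_{j,t}),v\rangle|<\kappa/8$.

Indeed, such a slab has Gaussian measure less than $\kappa/8$, and slabs have VC dimension $O(d)$. For large $C$, uniform convergence within $\kappa/8$ fails with probability at most $e^{-d}$ for each $t$.

**(c)** For every $H\subseteq[m]$, every choice of one tag $s_j$ from each chain, and every $\nu\in[0,1]^m$,
$$\Big\|\sum_j\nu_js_j(\Pi_Hz_j)^\top\Big\|_F\ge\sqrt b\,\sigma-20m\sqrt{\ln n},\qquad\text{where }\sigma^2=\sum_j\nu_j^2\|\Pi_Hz_j\|^2 .$$

To see this, condition on $Z$ as in (a) and fix the choices. The left side is a $3\sqrt m$-Lipschitz function of the tags with second moment $b\sigma^2$. By the Gaussian Poincaré inequality, its mean is at least $\sqrt b\,\sigma-3\sqrt m$. By Gaussian concentration, it falls more than $3m\sqrt{8\ln n}$ below its mean with probability at most $n^{-4m}$.

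Take a union bound over the at most $2^mL^m(n+1)^m\le n^{3m}$ choices in which $\nu$ lies on the grid of step $1/n$. By (a), rounding $\nu$ to this grid changes the two sides by at most $7m$ in total.

By (a), the input has range $2$. Each multiplicity is at most $2n/(mL)$. So by (b), for each unit $v$, fewer than $\kappa n/2$ constraints have $\langle x_i,v\rangle^2<\kappa^2/(128d)$. The input is therefore $(\kappa,\kappa^2/256)$-good.

### B.2 The Leaders Carry Most of the Weight

Fix any $S$ for which $K_S$ is bounded, and let $E(\Sigma)$ be its JE. Index the distinct surviving points by $i$. Point $i$ has chain $j(i)$, radius $r_i$ and tag $s_i$. As before, the leader of a live chain is its surviving point of largest radius.

John's theorem gives $\Sigma=\sum_i\mu_ix_ix_i^\top$ with $0\le\mu_i\le1$ and $\sum_i\mu_i=d$. Moreover $x_i^\top\Sigma^{-1}x_i\le1$, with equality when $\mu_i>0$. Write
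$$x_i^\top\Sigma^{-1}x_i=\pi_i+f_i,\qquad\pi_i=\frac{r_i^2}d\,z_{j(i)}^\top\Sigma_{11}^{-1}z_{j(i)} .$$
The Schur complement formula gives $f_i\ge0$. Taking traces, $\sum_i\mu_i\pi_i=p$, and hence $\sum_i\mu_if_i=b$.

A leader has $\pi_i\le1$, so every non-leader has $\pi_i\le1-\zeta$. A non-leader of positive weight thus has $f_i\ge\zeta$. Consequently
$$\sum_{i\text{ non-leader}}\mu_i\le b/\zeta=\xi d.\tag{4}$$

Within one chain, $\sum\mu_i\pi_i\le1$, because this sum is the leverage score of a rank-one summand of $\Sigma_{11}$. So a chain of total weight more than $2$ contributes more than $1$ to $\sum_i\mu_if_i$. The set $H$ of such chains has $|H|\le b$.

### B.3 The Output Predicts a Tag

Let $\nu_i=\mu_ir_i^2$. For a $b\times p$ matrix $A$ define
$$Q(A)=\sum_i\nu_i\|s_i-Az_{j(i)}\|^2=d\operatorname{tr}\big((-A\ \ I)\,\Sigma\,(-A\ \ I)^\top\big).$$
We exhibit a matrix whose value is noticeably smaller than $Q(0)$. Let
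$$G=\sum_{i\text{ leader}}\nu_is_i(\Pi_Hz_{j(i)})^\top .$$

By (4), the $\nu_i$ of the leaders sum to at least $d/3$, so their squares sum to at least $d^2/(9m)$. Apply (c) with these weights, and with weight zero for chains that are not live. By (a) and $|H|\le b\le\xi d/2$,
$$\sigma^2\ge\frac d2\cdot\frac{d^2}{9m}-9mb\ge\frac{d^2}{20C}.$$
For large $C'$, (c) then gives $\|G\|_F\ge\frac d5\sqrt{b/C}$.

We have $Gz_j=0$ for $j\in H$, and every other chain has weight at most $2$. Hence
$$\sum_i\nu_i\|Gz_{j(i)}\|^2\le18m\|G\|_F^2.$$
The leaders contribute exactly $\|G\|_F^2$ to $\sum_i\nu_i\langle s_i,Gz_{j(i)}\rangle$. By (4) and Cauchy–Schwarz, the non-leaders contribute at most
$$\sqrt{2b\xi d}\cdot\sqrt{18m}\,\|G\|_F=\frac d{10}\sqrt{b/C}\,\|G\|_F\le\frac12\|G\|_F^2$$
in absolute value. For $A^*=G/(36m)$ we obtain
$$Q(0)-Q(A^*)\ge\frac{\|G\|_F^2}{72m}\ge2\xi bd\ge\xi\,Q(0).$$

Now suppose that $E(\hat\Sigma)$ is $\gamma$-close to $E(\Sigma)$. The matrix $\hat A$ minimizes the analogue of $Q$ defined by $\hat\Sigma$, which is within a factor $e^{\pm2\gamma}$ of $Q$. So
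$$Q(\hat A)\le e^{4\gamma}Q(A^*)\le(1-\xi/2)\,Q(0).$$
Some $i$ therefore has $\|s_i-\hat Az_{j(i)}\|^2\le(1-\xi/2)\|s_i\|^2$. Then $\hat Az_{j(i)}\neq0$, and the cosine of its angle with $s_i$ is at least $\sqrt{\xi/2}$.

A Gaussian tag makes such an angle with a fixed vector with probability at most $e^{-b\xi/4}$, which is at most $n^{-3}$ for large $C'$. By Lemma 4.3, this happens for some $i$ with probability at most $2/n$. The assumed algorithm makes it happen with probability at least $0.45$, a contradiction. $\square$

## C Proofs for the Extensions

### C.1 Proof of Theorem 5.1

Let $u=d/k$. This is the cap that MSO place on dual weights when $k=\kappa n$. Compute
$$M=\operatorname*{arg\,min}_{0\prec M\preceq I}\ -\ln\det M+u\sum_i(x_i^\top Mx_i-1)_+ .$$
Draw $N=O((d+\ln(1/\beta))/\gamma^2)$ centered Gaussian vectors with covariance $M^{-1}$. Output $E(\hat\Sigma)$, where $\hat\Sigma$ is their empirical second moment. This combines output perturbation (Chaudhuri et al., 2011) with the Gaussian sampling mechanism (Alabi et al., 2023). With probability at least $1-\beta$, the output is $\gamma$-close to $E(M^{-1})$.

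*Utility.* Put $\psi_i=x_i^\top Mx_i$. The optimality conditions give
$$M^{-1}=\sum_i\mu_ix_ix_i^\top+W,\qquad W\succeq0,\quad WM=W,\quad0\le\mu_i\le u,$$
where $\mu_i=0$ if $\psi_i<1$ and $\mu_i=u$ if $\psi_i>1$. Multiplying by $M$ and taking traces gives $\sum_i\mu_i\psi_i+\operatorname{tr}W=d$. So at most $k$ indices have $\psi_i>1$.

Let $t_i^2=\max\{1,\psi_i\}$. The matrix $M$ is feasible for the loosened constraints. Any $M'$ feasible for them has $\operatorname{tr}(M^{-1}M')\le\sum_i\mu_it_i^2+\operatorname{tr}W=d$. By (1), $E(M^{-1})$ is the JE of the loosened body.

*Privacy.* Replace one constraint $x$ by $x'$. Let $M'$ be the new minimizer, and let $\mu,\mu'$ be the multipliers of $x,x'$. The matrices $M^{-1}-\mu xx^\top$ and $M'^{-1}-\mu'x'x'^\top$ are subgradients, at $M$ and $M'$, of one convex function: the shared hinge terms plus the indicator of $M\preceq I$. By monotonicity of subgradients,
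$$\langle M'^{-1}-M^{-1},\,M-M'\rangle\le\mu\,x^\top(M'-M)x+\mu'\,x'^\top(M-M')x' .$$

Let $\ell$ be the vector of logarithmic eigenvalues of $M^{-1}M'$. The left side equals $\sum_i(e^{\ell_i}+e^{-\ell_i}-2)\ge\|\ell\|_2^2$. We have $M'-M\preceq\|\ell\|_\infty M'\preceq\|\ell\|_\infty I$, and likewise with $M$ and $M'$ exchanged. So the right side is at most $2uR^2\|\ell\|_\infty$, and $\|\ell\|_2\le2uR^2$.

Let $y_i=e^{\ell_i}-1$ and $s=2\varepsilon^{-1}\ln(1/\delta)\ge1$. For the stated $k$, with a large enough constant, $s\|y\|_2\le1/2$ and $Ns\|y\|_2^2\le\varepsilon/2$. The privacy loss $\mathcal L$ of the $N$ Gaussian vectors satisfies
$$\mathbb E\,e^{s\mathcal L}=\prod_i(1+y_i)^{-sN/2}(1-sy_i)^{-N/2}\le e^{Ns^2\|y\|_2^2}\le e^{s\varepsilon/2}.$$
By Markov's inequality, $\Pr[\mathcal L>\varepsilon]\le\delta$.

The program for $M$ is convex. Solving it to inverse-polynomial accuracy changes these bounds only by constant factors. $\square$

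### C.2 Proof of Corollary 5.2

Let $\gamma'=\gamma^2/(8d)$ and $S_0=[n]$. Round $t$ proceeds as follows.

1. Run the algorithm of Theorem 5.1 with accuracy $\gamma'$ on the constraints in $S_t$, replacing the others by zero.
2. From its output form $\hat M_t=e^{-2\gamma'}\hat\Sigma^{-1}$ and $f_t=-\ln\det\hat M_t$.
3. Let $S_{t+1}$ consist of the constraints in $S_t$ that $\hat M_t$ satisfies.

On success, $e^{-4\gamma'}M\preceq\hat M_t\preceq M$, where $M$ is the optimum for the loosened constraints of that round. So $\hat M_t$ is feasible for $S_{t+1}$, only loosened constraints are deleted, and $0\le f_t\le F(S_t)+\gamma^2/2$.

Stop at the first $t$ with $f_{t+1}\ge f_t-\gamma^2/2$, and output $E(\hat M_t^{-1})$. If all rounds succeed, this happens within $T=O(d\ln R/\gamma^2)$ rounds. We abort after $T$ rounds otherwise.

At the stopping time, $f_t\le F(S_{t+1})+\gamma^2$. By Lemma 2.2, the output is $\gamma$-close to $E_{S_{t+1}}$.

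Given the earlier outputs, neighboring inputs remain neighboring in each round. Advanced composition allows a per-round budget of $\tilde\Omega(\varepsilon/\sqrt T)$. The total number of deletions is $\tilde O\big(T^{3/2}R^2d^{3/2}/(\varepsilon\gamma')\big)=\tilde O\big(R^2d^4/(\varepsilon\gamma^5)\big)$. $\square$

### C.3 Proof of Theorem 5.3

Lift an ellipsoid $c+GB$, with $G\succ0$, to the quadratic form $(x,t)\mapsto\|G^{-1}(x-tc)\|^2+t^2$ on $\mathbb R^{d+1}$. Affine maps act on lifts by congruence. Let $\Sigma_S$ be the matrix of the lift of $E_S$, so that $F(S)=\ln\det\Sigma_S=-2\ln\det G$. If $K_S\cap B$ has empty interior, set $F(S)=\infty$ and $\Sigma_S=I$.

The function $F$ is still monotone, so the privacy proof is unchanged. For inputs satisfying the assumption, $0\le F\le2d\ln R$. Helly's theorem applies to the $O(d^2)$ variables $(c,G)$, so Lemma 3.2 holds up to constants.

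It remains to replace Lemma 2.2. Let $T\subseteq S$, and choose affine coordinates in which $E_T=B$ and $E_S=c+GB$. Put $\Delta=-\ln\det G=(F(S)-F(T))/2$. John's theorem gives unit vectors $u_i$ and positive weights $\mu_i$ such that, with $t_i=\langle c,u_i\rangle$,
$$\sum_i\mu_iu_iu_i^\top=I,\qquad\sum_i\mu_iu_i=0,\qquad\|Gu_i\|\le1-t_i.$$
Thus $\operatorname{tr}G\le d$. As in Lemma 2.2, the logarithmic eigenvalues $g_i$ of $G$ satisfy $\sum_i\min\{g_i^2,|g_i|\}\le3\Delta$.

By Jensen's inequality and the bound $\ln(1-t)\le-t-\frac{t^2}{2(1+|t|)}$,
$$-\Delta=\sum_i\mu_i\,u_i^\top(\ln G)u_i\le\sum_i\mu_i\ln(1-t_i)\le-\frac{\|c\|^2}{2(1+\|c\|)}.$$
So $\min\{\|c\|^2,\|c\|\}\le4\Delta$.

The lifts of $B$ and $c+B$ have at most two nonzero relative logarithmic eigenvalues, each at most $2\|c\|$ in absolute value. For the lifts of $c+B$ and $c+GB$, the nonzero ones are among the numbers $-2g_i$. By Lemma 2.1,
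$$\Phi_a(\Sigma_T,\Sigma_S)=O(\Delta/a)\qquad\text{for }0<a\le1.$$
The same two steps with $T=\emptyset$ give $\Phi_0(I,\Sigma_S)\le4+2d\ln R$.

The proof of Theorem 3.1 now applies in dimension $d+1$ with adjusted constants. It yields $e^{-2\gamma}\Sigma_S\preceq\hat\Sigma\preceq e^{2\gamma}\Sigma_S$. Complete the square,
$$(x,1)^\top\hat\Sigma\,(x,1)=(x-\hat c)^\top\hat Q(x-\hat c)+\text{const},$$
and output $\hat c+E(\hat Q)$. In coordinates where $E_S=B$, we have $\Sigma_S=I$, so $\|\hat Q-I\|=O(\gamma)$ and $\|\hat c\|=O(\gamma)$. Dividing $\gamma$ by a constant completes the proof. $\square$
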